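\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\at}{\mathsf{at}}
\newcommand{\se}[1]{\llbracket #1\rrbracket}
\newcommand{\naf}{{\sim}}
\newcommand{\Sig}[1]{\Sigma^{\mathrm P}_{#1}}

\title{The Price of Support\\ in Semantic Rule Updates Based on SE-Models}
\author{Claude}
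\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slota and Leite used SE-models to adapt Katsuno and Mendelzon's update
postulates to answer-set programs, and proved that no operator satisfying them
respects both support and fact update. Their counterexample is a program that
leaves one of its consequences implicit.

We show that the impossibility depends on this feature. Call a program
\emph{transparent} if each of its consequences follows from those of its rules
that mention only atoms of that consequence. Every program is strongly
equivalent to a transparent one. We prove that Slota and Leite's own
Winslett-style operator respects fact update, and respects support in any
single update of a transparent program.

We then establish three limits of this repair for operators that satisfy the
postulates and respect fact update. First, some programs with $n$ atoms and
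$O(n)$ rules need $(2-\varepsilon)^n$ explicit consequences, when support is
taken in the usual strict sense for disjunctive rules and rules that can never
fire are discounted. Second, given at least three atoms, support fails on
transparent programs within two updates. Third, if the operator respects
support on transparent programs and is invariant under renaming of atoms, then
deciding whether the updated program has an answer set is $\Sig3$-hard, even
for non-disjunctive inputs. The Winslett-style operator attains this bound.
Giving up any one of fact update, support and invariance allows membership in
$\Sig2$.
\end{abstract}

\section{Introduction}

A knowledge base written in Answer-Set Programming has to be updated when the
world it describes changes. Most proposals for doing so inspect the syntax of
rules, typically rejecting an old rule when a newer one contradicts it
\cite{LP97,EFST02}. In classical logic, by contrast, updates are defined on
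models and governed by the postulates of Katsuno and Mendelzon (KM)
\cite{KM91}, with Winslett's operator \cite{Win90} as the standard example.

SE-models \cite{Tur03} make it possible to treat programs in the classical
manner. They were first used in this way for revision \cite{DSTW08}. Slota and
Leite \cite{SL14} then reformulated the KM postulates for SE-models, proved a
representation theorem, and defined a counterpart $\W$ of Winslett's operator,
for which strong entailment is $\Pi^{\mathrm P}_2$-complete. They also showed
that no such operator can meet two elementary expectations at once.
\emph{Support} asks that every atom in an answer set of the result be the head
of an input rule with a true body. \emph{Fact update} asks that sets of facts
be updated like databases.

Subsequent work recovered these properties by moving to a different framework.
Exception-based operators view a program as the collection of the sets of
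RE-models of its rules \cite{SL12,SL17}. For revision, partial meet operators
preserve syntax by selecting rules of the original program \cite{BZW15}, while
the operators based purely on SE-models were characterised in \cite{SI16}.

In this paper we keep SE-models and all eight postulates, and ask how far the
impossibility extends. Its proof updates $\{p\leftarrow q.,\ q.\}$ by
$\{\naf q.\}$ and finds that $p$ survives without support. The fact $(p.)$,
which would support it, is a consequence of the original program, but has not
been written down. One might expect a more elaborate example to defeat any
attempt to write such consequences down. We show that there is no such example
for a single update. If the original program is \emph{transparent}, for
instance if it is given by its prime rules, then every answer set produced by
$\W$ is an answer set of the update together with some of the original rules
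(Theorem~\ref{thm:support}).

Next we ask whether a different operator could make this repair cheaper or more
lasting. For operators satisfying the postulates and fact update, we prove the
following.
\begin{itemize}
\item The number of consequences that must be written down can reach
$(2-\varepsilon)^n$, if a supporting rule has to fire both in the answer set and
in some model of the original program. The base $2$ is optimal
(Theorem~\ref{thm:size}).
\item Over three or more atoms, the impossibility returns for sequences of two
updates, even if all programs are transparent (Theorem~\ref{thm:two}).
\item If the operator respects support on transparent programs and treats all
atoms alike, then the existence of an answer set after one update is
$\Sig3$-hard (Theorem~\ref{thm:hard}). Unless the polynomial hierarchy
collapses, fact update and both of these assumptions are necessary
(Theorem~\ref{thm:sharp}).
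\end{itemize}

The last bound holds for non-disjunctive programs, for which the same problem
under causal rejection is NP-complete \cite{EFST02}. The closest classical
results place query answering \cite{EG92} and model checking \cite{LS01} for
particular operators at the second level of the hierarchy. A conditional space
lower bound for a whole class of classical update operators appears in
\cite{DJP08}. Our positive result uses the familiar idea that atoms can be
forgotten from a set of prime implicates by deleting clauses \cite{LLM03}.
Prime implicates and forgetting under strong equivalence were developed in
\cite{CPV07} and \cite{WZZZ12}, respectively.

Section~\ref{sec:prelim} recalls the framework. Section~\ref{sec:support}
introduces transparent programs and shows that $\W$ respects support on them.
Section~\ref{sec:limits} presents the three limits, and
Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

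\section{Preliminaries}\label{sec:prelim}

We work over a finite set of atoms $\cA$, whose subsets are called
\emph{interpretations}. Symmetric difference is denoted by $\div$, and $L-p$
abbreviates $L\setminus\{p\}$.

\subsection{Logic Programming}

A \emph{literal} is an atom $p$ or a default literal $\naf p$. A \emph{rule}
$\pi$ has the form
\[
H^+;\naf H^-\leftarrow B^+,\naf B^-.
\]
Here $H^+,H^-,B^+,B^-$ are sets of atoms, with union $\at(\pi)$. The head is
read disjunctively and the body conjunctively. A rule is a \emph{constraint} if
its head is empty, \emph{non-disjunctive} if its head has at most one literal,
and a \emph{fact} if it has one head literal and an empty body. A
\emph{program} is a set of rules. Its \emph{models} are obtained by reading
rules as classical implications, and it is \emph{consistent} if it has a model.

An \emph{SE-interpretation} is a pair $X=(I,J)$ with
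$I\subseteq J\subseteq\cA$; we put $X^*=(J,J)$. It satisfies $\pi$ if $J$ is a
model of $\pi$ and, in addition, $H^+\cap I\ne\emptyset$ whenever
$B^+\subseteq I$, $B^-\cap J=\emptyset$ and $H^-\subseteq J$. Two
SE-interpretations \emph{agree on} $S$ if their corresponding components have
the same intersections with $S$. In that case they satisfy the same rules over
$S$. Note that $(I,J)$ satisfies a constraint exactly when $J$ does, and
violates the rule $(q;\naf q.)$ exactly when $q\in J\setminus I$.

The set of \emph{SE-models} of $\cP$, i.e.\ of SE-interpretations satisfying
all its rules, is $\se\cP$. We write $\cP\models\cQ$ if
$\se\cP\subseteq\se\cQ$, and $\cP\equiv\cQ$ (\emph{strong equivalence}) if
$\se\cP=\se\cQ$. A rule $\pi$ is a \emph{consequence} of $\cP$ if
$\cP\models\{\pi\}$. An interpretation $J$ is an \emph{answer set} of $\cP$ if
$(J,J)$ is the unique SE-model of $\cP$ with second component $J$.

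A set of SE-interpretations is \emph{well-defined} if it contains $X^*$
whenever it contains $X$. The well-defined sets are exactly those of the form
$\se\cP$ \cite{DSTW08}. A program is \emph{basic} if its set of SE-models is
$\{X,X^*\}$ for some $X$. We often use the set of facts
\[
\cF_J=\{q.\mid q\in J\}\cup\{\naf q.\mid q\in\cA\setminus J\},
\]
whose only SE-model is $(J,J)$.

\subsection{Rule Updates Based on SE-Models}

The material in this subsection is from \cite{SL14}. Let $\cP\dot\wedge\cQ$ and
$\cP\dot\vee\cQ$ be programs whose sets of SE-models are $\se\cP\cap\se\cQ$ and
$\se\cP\cup\se\cQ$. By a \emph{KM operator} we mean a binary function $\oplus$
on programs that satisfies these postulates:
\begin{enumerate}[label=(P\arabic*),itemsep=0pt]
\item $\cP\oplus\cU\models\cU$.
\item If $\cP\models\cU$, then $\cP\oplus\cU\equiv\cP$.
\item If $\cP$ and $\cU$ are consistent, then so is $\cP\oplus\cU$.
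\item If $\cP\equiv\cQ$ and $\cU\equiv\cV$, then
$\cP\oplus\cU\equiv\cQ\oplus\cV$.
\item $(\cP\oplus\cU)\dot\wedge\cV\models\cP\oplus(\cU\dot\wedge\cV)$.
\item If $\cP\oplus\cU\models\cV$ and $\cP\oplus\cV\models\cU$, then
$\cP\oplus\cU\equiv\cP\oplus\cV$.
\item If $\cP$ is basic, then
$(\cP\oplus\cU)\dot\wedge(\cP\oplus\cV)\models\cP\oplus(\cU\dot\vee\cV)$.
\item $(\cP\dot\vee\cQ)\oplus\cU\equiv(\cP\oplus\cU)\dot\vee(\cQ\oplus\cU)$.
\end{enumerate}

A \emph{preorder assignment} associates with each SE-interpretation $X$ a
preorder $\le_X$ on SE-interpretations, with strict part $<_X$. It
\emph{characterises} $\oplus$ if, for all $\cP$ and $\cU$,
\begin{equation}\label{eq:rep}
\se{\cP\oplus\cU}=\bigcup_{X\in\se\cP}\min(\se\cU,\le_X).
\end{equation}
It is \emph{faithful} if $X<_XY$ for all $Y\ne X$. It is \emph{semi-faithful}
if $X^*<_XX$ never holds, and $X<_XY$ or $X^*<_XY$ holds for all
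$Y\notin\{X,X^*\}$. It is \emph{organised} if the sets
$\mu_X(\cM)=\min(\cM,\le_X)\cup\min(\cM,\le_{X^*})$ satisfy
$\mu_X(\cM)\cap\mu_X(\cN)\subseteq\mu_X(\cM\cup\cN)$ for all $X$ and all
well-defined $\cM,\cN$.

\begin{theorem}[Representation theorem \cite{SL14}]\label{thm:rep}
For a binary function $\oplus$ on programs, the following are equivalent:
a)~$\oplus$ is a KM operator; b)~a semi-faithful and organised preorder
assignment characterises $\oplus$; c)~a faithful and organised assignment of
partial orders characterises $\oplus$.
\end{theorem}

In the assignment $\W$, for $X=(I,J)$, we have $(K,L)\le_X(K',L')$ if and only
if either $L\div J\subsetneq L'\div J$, or $L=L'$ and
\[
(K\div I)\setminus(L\div J)\subseteq(K'\div I)\setminus(L\div J).
\]
This assignment characterises a KM operator, unique up to strong equivalence,
which we denote by $\oplus_\W$.

\begin{definition}[Support and fact update \cite{SL14}]
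A program \emph{supports} an atom $p$ in $L$ if one of its rules has $p\in H^+$
and a body that is true in $L$. An operator $\oplus$ \emph{respects support on}
$(\cP,\cU)$ if $\cP\cup\cU$ supports $p$ in $L$ for every answer set $L$ of
$\cP\oplus\cU$ and every $p\in L$.

For a consistent set of facts $\cU$, let $\cU^+=\{p\mid(p.)\in\cU\}$,
$\cU^-=\{p\mid(\naf p.)\in\cU\}$ and $J^\cU=(J\cup\cU^+)\setminus\cU^-$. An
operator \emph{respects fact update} if $(\cP^+)^\cU$ is the unique answer set
of $\cP\oplus\cU$ whenever $\cP$ and $\cU$ are consistent sets of facts.
\end{definition}

The impossibility theorem of \cite{SL14} says that an operator satisfying (P4)
and fact update cannot respect support on all pairs of programs.

\section{Support for Transparent Programs}\label{sec:support}

We start with an example of how support is lost.

\begin{example}[An implicit consequence]
Let $\cP=\{p\leftarrow q.,\ q\leftarrow r.,\ r;\naf r.\}$ and
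$\cU=\{\naf q.\}$. The answer sets of $\cP\oplus_\W\cU$ are $\emptyset$ and
$\{p,r\}$, and in the latter $p$ is unsupported. It would be supported by
$(p\leftarrow r.)$. This rule is a consequence of $\cP$ and does not mention
$q$, but it can only be derived by going through $q$.
\end{example}

\begin{definition}[Transparent program]
For $S\subseteq\cA$, let $\cP|_S=\{\pi\in\cP\mid\at(\pi)\subseteq S\}$. We call
$\cP$ \emph{transparent} if every consequence $\pi$ of $\cP$ is a consequence
of $\cP|_{\at(\pi)}$.
\end{definition}

Transparency places no restriction on the meaning of a program. Let the
\emph{prime form} of $\cP$ consist of its consequences that have a
countermodel and cease to be consequences when any literal is deleted
(cf.\ \cite{CPV07}). Deleting literals strengthens a rule, so every consequence
with a countermodel is entailed by a rule of the prime form that has no
additional atoms. The prime form is therefore transparent and strongly
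equivalent to $\cP$.

The following criterion says that, for transparent programs, forgetting in the
sense of \cite{WZZZ12} amounts to deleting rules. It shows in particular that
consistent sets of facts are transparent.

\begin{lemma}\label{lem:extend}
A program $\cP$ is transparent if and only if, for every $S\subseteq\cA$, each
SE-model of $\cP|_S$ agrees on $S$ with an SE-model of $\cP$.
\end{lemma}
\begin{proof}
For the implication from right to left, take $S=\at(\pi)$. Conversely, the set
$\{(I\cap S,J\cap S)\mid(I,J)\in\se\cP\}$ is well-defined, so it is the set of
SE-models, over the alphabet $S$, of some program $\cR$. The rules of $\cR$ are
consequences of $\cP$. If $\cP$ is transparent, then $\cP|_S\models\cR$, as
required.
\end{proof}

We can now state the main result of this section.

\begin{theorem}[Support for transparent programs]\label{thm:support}
The operator $\oplus_\W$ respects fact update. If $\cP$ is transparent and
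$\cU$ is any program, then each answer set of $\cP\oplus_\W\cU$ is an answer
set of $\cP|_S\cup\cU$ for some $S\subseteq\cA$. In particular, $\oplus_\W$
respects support on $(\cP,\cU)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:support}.
\end{proof}

The conclusion is stronger than support, since it also excludes circular
justifications. Although $\oplus_\W$ never looks at rules, each of its answer
sets can be obtained by rejecting the old rules that mention certain atoms and
keeping the rest. Of course, normalisation treats a consequence as if it had
been asserted, so this does not help a modeller who wants strongly equivalent
programs to evolve differently.

For the lower bounds we need only the following weaker property.

\begin{definition}[Transparent support]
An operator \emph{respects transparent support} if it respects support on
$(\cP,\cU)$ whenever both $\cP$ and $\cU$ are transparent.
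\end{definition}

\section{Limits of Support in Semantic Rule Updates}\label{sec:limits}

\subsection{Size of the Normal Form}

Prime forms can be large, so it is natural to look for a smaller set of
consequences that still provides support. Two useless solutions must be ruled
out. The tautologies $(p\leftarrow p.)$ support every true atom. And if
$(\leftarrow B.)$ is a consequence, then so is $(p\leftarrow B.)$ for every
$p$, even though its body holds in no model of the program.

\begin{definition}[Reason]
A rule \emph{fires for $p$ in $L$} if it is satisfied by $(L,L)$ and violated
by $(L-p,L)$. A \emph{$\cP$-reason for $p$ in $L$} is a consequence of $\cP$
that fires for $p$ both in $L$ and in some model of $\cP$.
\end{definition}

Thus a rule fires for $p$ in $L$ when $p\in H^+\setminus B^+$, the body and $p$
are true in $L$, and all other head literals are false in $L$. The last
requirement is the usual one for support by disjunctive rules \cite{BD97}.

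\begin{theorem}[Number of reasons]\label{thm:size}\leavevmode
\begin{enumerate}[label=\alph*)]
\item Fix $0<\varepsilon<1$. For infinitely many $n$ there are a program $\cP$
with $O(n)$ rules over $n$ atoms, a set $\cU$ of negative facts and an atom $p$
with the following property. For every KM operator $\oplus$ that respects fact
update, $\cP\oplus\cU$ has at least $(2-\varepsilon)^n$ answer sets containing
$p$, no two of which share a $\cP$-reason for $p$.
\item Every program $\cP$ over $n$ atoms has a set $\cR$ of at most $n2^{n-1}$
consequences with the following property. For every $\cU$, every answer set $L$
of $\cP\oplus_\W\cU$ and every $p\in L$, either a rule of $\cU$ fires for $p$
in $L$, or $\cR$ contains a $\cP$-reason for $p$ in $L$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

So a normal form that supplies reasons must be exponentially large in the worst
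case, whichever of these operators is used.

\subsection{Repeated Updates}

Given a KM operator, fix a faithful assignment of partial orders that
characterises it, and write $<_J$ for the strict order assigned to $(J,J)$. By
\eqref{eq:rep}, the SE-models of $\cF_J\oplus\cU$ are the $<_J$-minimal
SE-models of $\cU$. Fact update forces these orders to prefer keeping true
atoms. Transparent support then forces Winslett's principle of minimal change,
as long as some atom remains true.

\begin{proposition}[Minimal change]\label{prop:min}
Let $\oplus$ be a KM operator that respects fact update.
\begin{enumerate}[label=\alph*)]
\item If $p\in J\cap L$, then $(L,L)<_J(L-p,L)$ and $(L,L)<_J(L-p,L-p)$.
\item If $\oplus$ also respects transparent support, $J\cap L\ne\emptyset$ and
$M\div J\subsetneq L\div J$, then $(M,M)<_J(L,L)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:min}.
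\end{proof}

Minimal change can create a fact that is a consequence of neither input. A
second update then exposes it.

\begin{theorem}[Impossibility for two updates]\label{thm:two}
Let $|\cA|\ge3$ and let $\oplus$ be a KM operator that respects fact update.
There are transparent programs $\cP_0,\cP_1,\cP_2$ such that some answer set of
$(\cP_0\oplus\cP_1)\oplus\cP_2$ contains an atom that
$\cP_0\cup\cP_1\cup\cP_2$ does not support in it.
\end{theorem}
\begin{proof}
If $\oplus$ does not respect transparent support, take a pair on which it fails,
put $\cP_2=\emptyset$ and use (P2). Otherwise, choose distinct atoms $p,q,t$,
put $J=\{t\}$ and $M=\{t,p\}$, and let
\[
\cP_0=\cF_J,\qquad
\cP_1=\{p\leftarrow\naf q.,\ \leftarrow\naf p.\},\qquad
\cP_2=\{q.\}.
\]
Any SE-model of $\cP_1|_S$ becomes an SE-model of $\cP_1$ when all atoms outside
$S$ are added to both components. Hence all three programs are transparent by
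Lemma~\ref{lem:extend}.

The models of $\cP_1$ are the interpretations containing $p$. Let $(K,L)$ be an
SE-model of $\cP_0\oplus\cP_1$. Both $(K,L)$ and $(L,L)$ are then $<_J$-minimal
in $\se{\cP_1}$. Proposition~\ref{prop:min}a), applied to $L\cup\{t\}$, gives
$t\in L$. So $M\subseteq L$, and part b) gives $L=M$. The rule
$(p\leftarrow\naf q.)$ now yields $p\in K$, and part a) excludes $K=M-t$.
Together with (P3), this shows that $\cP_0\oplus\cP_1\equiv\cF_M$.

By (P4) and fact update, $\{t,p,q\}$ is an answer set of
$(\cP_0\oplus\cP_1)\oplus\cP_2$. The only input rule with $p\in H^+$ is
$(p\leftarrow\naf q.)$, and its body is false there.
\end{proof}

To retain support along a sequence by means of Theorem~\ref{thm:support}, one
therefore has to normalise each intermediate result and accept its rules as
justifications.

\subsection{Computational Complexity}

We turn to the problem of deciding, given $\cA$, $\cP$ and $\cU$, whether
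$\cP\oplus\cU$ has an answer set. Here an operator means a family with one
member for each finite alphabet. We assume neither computability nor any
connection between the members. The inputs need not be transparent.

\begin{definition}[Symmetric operator]
An operator $\oplus$ is \emph{symmetric} if
$\sigma(\cP)\oplus\sigma(\cU)\equiv\sigma(\cP\oplus\cU)$ for all programs
$\cP,\cU$ and every permutation $\sigma$ of $\cA$.
\end{definition}

\begin{theorem}[Complexity of answer set existence]\label{thm:hard}
Let $\oplus$ be a symmetric KM operator that respects fact update and
transparent support. Deciding whether $\cP\oplus\cU$ has an answer set is
$\Sig3$-hard, under a polynomial-time many-one reduction that does not depend
on $\oplus$. This holds even if every rule head in $\cP$ and $\cU$ is empty or
a single atom. For $\oplus_\W$ the problem is $\Sig3$-complete.
\end{theorem}
\begin{proof}
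See Appendix~\ref{app:complexity}.
\end{proof}

For an explicitly given program, answer set existence is in $\Sig2$. So, unless
$\Sig2=\Sig3$, no such operator can be implemented by a polynomial-time
translation into propositional disjunctive programs, even with auxiliary atoms.
The three assumptions on the KM operator are all needed for this conclusion.

\begin{theorem}[Operators of lower complexity]\label{thm:sharp}
For any two of the properties fact update, transparent support and symmetry,
there is a KM operator that has both and for which deciding whether
$\cP\oplus\cU$ has an answer set is in $\Sig2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:complexity}.
\end{proof}

In particular, the proof shows that fixing a priority order on atoms saves a
level of the hierarchy while keeping the eight postulates and all the
conclusions of Theorem~\ref{thm:support}.

\section{Conclusion}\label{sec:conclusion}

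The impossibility theorem of Slota and Leite does not extend to single updates
of transparent programs. There their own operator combines the KM postulates
with fact update and support. For KM operators, the theorem does extend to two
updates of transparent programs, and to all normal forms of subexponential size
if these have to supply reasons. Moreover, among symmetric KM operators that
respect fact update and transparent support, $\oplus_\W$ has the lowest
possible complexity of answer set existence, namely $\Sig3$.

The original impossibility theorem needs only (P4), whereas our lower bounds
rely on the representation theorem and hence on the whole set of postulates. We
leave open which subsets of the postulates suffice for them, and whether there
are analogous results for revision.

\appendix

\section{Proofs: Support for Transparent Programs}\label{app:support}

We argue generally enough to cover the operators needed for
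Theorem~\ref{thm:sharp}. Fix a linear order on $\cA$. In this appendix,
$\sqsubset$ denotes either of two families of strict partial orders on
interpretations:
\begin{itemize}
\item \emph{inclusion}: $M\sqsubset_JL$ if
$\emptyset\ne M\div L\subseteq L\div J$, or equivalently
$M\div J\subsetneq L\div J$;
\item \emph{lexicographic}: $M\sqsubset_JL$ if $M\ne L$ and the first atom of
$M\div L$ belongs to $L\div J$.
\end{itemize}
The second order is linear and extends the first. In both, $J^\cU$ is the least
model of a consistent set of facts $\cU$, and
\begin{equation}\label{eq:mono}
\text{if }L\div J'\subseteq L\div J\text{ and }M\sqsubset_{J'}L,
\text{ then }M\sqsubset_JL.
\end{equation}

\begin{lemma}\label{lem:support}
Suppose that $\oplus$ satisfies the following conditions for all $\cP,\cU$:
\begin{enumerate}[label=(S\arabic*)]
\item Every model of $\cP\oplus\cU$ is a $\sqsubset_J$-minimal model of $\cU$
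for some model $J$ of $\cP$.
\item If $(I,J)\in\se\cP$, $(K,L)\in\se\cU$, $L$ is a $\sqsubset_J$-minimal
model of $\cU$ and $K\cap J=I\cap L$, then $(K,L)\in\se{\cP\oplus\cU}$.
\end{enumerate}
If $\cP$ is transparent, then every answer set $L$ of $\cP\oplus\cU$ is an
answer set of $\cP|_S\cup\cU$ for some $S$.
\end{lemma}
\begin{proof}
Among the models $J$ of $\cP$ for which $L$ is a $\sqsubset_J$-minimal model of
$\cU$, choose one with $L\div J$ minimal under inclusion. Put
$S=\cA\setminus(L\div J)$. If a model $J'$ of $\cP$ agrees with $L$ on $S$,
then $L\div J'\subseteq L\div J$, so $L$ is $\sqsubset_{J'}$-minimal by
\eqref{eq:mono}, and hence $J'=J$.

Since $L$ agrees with $J$ on $S$, it is a model of $\cP|_S\cup\cU$. Let $(K,L)$
be an SE-model of this program. By Lemma~\ref{lem:extend}, it agrees on $S$
with an SE-model of $\cP$, which must have the form $(I,J)$. As
$J\cap L\subseteq S$, we have
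\[
K\cap J=K\cap J\cap L=I\cap J\cap L=I\cap L.
\]
So $(K,L)\in\se{\cP\oplus\cU}$ by (S2). Because $L$ is an answer set of
$\cP\oplus\cU$, it follows that $K=L$.
\end{proof}

\begin{lemma}\label{lem:facts}
An operator $\oplus$ respects fact update if it satisfies the following
conditions for all consistent sets of facts $\cP,\cU$:
\begin{enumerate}[label=(F\arabic*)]
\item For every $(K,L)\in\se{\cP\oplus\cU}$ there is $(I,J)\in\se\cP$ with
$I^\cU\subseteq K$ and $L=J^\cU$.
\item If $(I,J)\in\se\cP$ and $\cU^+\cap J\subseteq I$, then
$(I^\cU,J^\cU)\in\se{\cP\oplus\cU}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $K_0=(\cP^+)^\cU$. For each model $J$ of $\cP$, condition (F2) with
$I=\cP^+\cup(\cU^+\cap J)$ gives $(K_0,J^\cU)\in\se{\cP\oplus\cU}$. By (F1),
every model of $\cP\oplus\cU$ is such a $J^\cU$, so only $K_0$ can be an answer
set. Taking $J=\cP^+$ shows that $K_0$ is a model. It is an answer set because,
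by (F1), the first component of every SE-model contains $K_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:support}]
We use the inclusion order. Condition (S1) holds because $M\sqsubset_JL$
implies $(M,M)<_{(I,J)}(L,L)$ under $\W$. In (S2), the equation
$K\cap J=I\cap L$ says that $(K\div I)\setminus(L\div J)$ is empty. Hence no
SE-model of $\cU$ with second component $L$ lies strictly below $(K,L)$. No
other SE-model of $\cU$ does either, since $L$ is minimal. So (S2) holds and
Lemma~\ref{lem:support} applies. If $L$ is an answer set of $\cP|_S\cup\cU$ and
$p\in L$, then $(L-p,L)$ violates a rule of this program. That rule fires for
$p$ in $L$ and therefore supports it.

Now let $\cU$ be a consistent set of facts. Every $\le_{(I,J)}$-minimal
SE-model of $\cU$ has the form $(K,J^\cU)$. For all SE-models of $\cU$ of this
form, $K$ agrees with $I^\cU$ on $\cU^+\cup\cU^-$, a set that contains
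$J^\cU\div J$. Outside this set, $I^\cU$ agrees with $I$. Thus $(I^\cU,J^\cU)$
is the only minimal SE-model, and Lemma~\ref{lem:facts} applies.
\end{proof}

\section{Proofs: Size of the Normal Form}\label{app:size}

\begin{lemma}\label{lem:forced}
Let $\oplus$ be a KM operator that respects fact update, $N\subseteq\cA$ and
$\cU=\{\naf a.\mid a\in N\}$. Let $L=J_0\setminus N$ for a model $J_0$ of
$\cP$. Suppose that $I\setminus N\subseteq L$ implies $I\setminus N=L$ for all
$(I,J)\in\se\cP$. Then $L$ is an answer set of $\cP\oplus\cU$.
\end{lemma}
\begin{proof}
By fact update and \eqref{eq:rep},
$(L,L)\in\se{\cF_{J_0}\oplus\cU}\subseteq\se{\cP\oplus\cU}$. Suppose that
$(K,L)\in\min(\se\cU,\le_X)$ for some $X=(I,J)\in\se\cP$. We show that $K=L$.

The set of facts $\cF=\{q.\mid q\in I\}\cup\{\naf q.\mid q\notin J\}$ has $X$
among its SE-models. So $(K,L)$, and with it $(L,L)$, belongs to
$\se{\cF\oplus\cU}$. Assume that some $q\in I\setminus N$ is not in $L$, and
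let $\cV=\cF_L\setminus\{\naf q.\}$. Then $\cU\subseteq\cV$, so
$(L,L)\in\se{\cF\oplus\cV}$ by (P4) and (P5). Since $\cV^+=L$, (P1) implies
that $L$ is an answer set of $\cF\oplus\cV$. But fact update requires that
answer set to contain $q$, a contradiction.

Hence $I\setminus N\subseteq L$, and so $I\setminus N=L$. By fact update, $L$
is an answer set of $\cF\oplus\cU$, which gives $K=L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For a), choose an even $b\ge2$ with $2^b/(b(b+1))\ge(2-\varepsilon)^{b+2}$.
For $m\ge1$, the alphabet consists of $p$, the set $N=\{a_1,\dots,a_m\}$ and
disjoint blocks $B_1,\dots,B_m$, each with $b$ atoms numbered $0,\dots,b-1$.
So $n=m(b+1)+1$.

A \emph{pattern} is a subset of a block of size $b/2$. Following the
constant-weight codes of \cite{GS80}, classify the patterns in a block by the
sum of their numbers modulo $b$, and call those in one largest class
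\emph{good}. Each block has at least $\binom b{b/2}/b\ge2^b/(b(b+1))$ good
patterns. Exchanging one atom of a good pattern for another atom of its block
never gives a good pattern.

Let $\cU=\{\naf a.\mid a\in N\}$ and let $\cP$ consist of the $O(n)$ rules
\begin{align*}
&x;\naf x. &&\text{for each $x$ in a block,}\\
&\leftarrow T,\naf(B_i\setminus T).
 &&\text{for each $T\subseteq B_i$ that is not a pattern,}\\
&a_i\leftarrow T. &&\text{for each good pattern $T\subseteq B_i$,}\\
&p\leftarrow a_1,\dots,a_m.
\end{align*}
Consider the interpretations $L=\{p\}\cup T_1\cup\dots\cup T_m$ where each
$T_i\subseteq B_i$ is good. There are at least $(2-\varepsilon)^n$ of them. For
each, $L\cup N$ is a model of $\cP$. If $(I,J)\in\se\cP$, then every
$I\cap B_i$ is a pattern. So $I\setminus N\subseteq L$ forces $I\cap B_i=T_i$,
then $N\subseteq I$ and $p\in I$, and thus $I\setminus N=L$. By
Lemma~\ref{lem:forced}, $L$ is an answer set of $\cP\oplus\cU$.

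Suppose that a consequence $\pi$ of $\cP$ fires for $p$ in two such
interpretations $L\ne L'$ and in a model $J$ of $\cP$. Firing for $p$
determines the truth value of each atom of $\pi$, so $L$, $L'$ and $J$ agree on
$\at(\pi)$. Since $(J-p,J)$ violates $\pi$, it violates a rule of $\cP$. This
can only be the last rule, so $N\subseteq J$. It follows that $\at(\pi)$ is
disjoint from both $N$ and $L\div L'$.

Take a block $B_i$ in which $L$ and $L'$ differ, and atoms
$x\in L\setminus L'$ and $x'\in L'\setminus L$ from it. Put
$M=(L-x)\cup\{x'\}\cup(N-a_i)$. The pattern $M\cap B_i$ is not good, so
$(M-p,M)\in\se\cP$. But $(M-p,M)$ agrees with $(L-p,L)$ on $\at(\pi)$ and
therefore violates $\pi$, a contradiction.

For b), let $\cR$ contain one $\cP$-reason for $p$ in $L$ for each of the
$n2^{n-1}$ pairs with $p\in L$ that has one. Let $\cP'$ be the prime form of
$\cP$ and $L$ an answer set of $\cP\oplus_\W\cU$. By (P4) and
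Theorem~\ref{thm:support}, $L$ is an answer set of some $\cP'|_S\cup\cU$. So for
each $p\in L$, a rule of this program fires for $p$ in $L$. If the rule belongs
to $\cP'|_S$, then it is a $\cP$-reason, because $L$ agrees on $S$ with a model
of $\cP$ by Lemma~\ref{lem:extend}.
\end{proof}

\section{Proofs: Minimal Change}\label{app:min}

Let $\cM$ be a set of interpretations that all contain $p$. We write
$\cC(\cM,p)$ for the program consisting of all constraints that hold in every
member of $\cM$, together with the rules $(q;\naf q.)$ for all $q\ne p$. None
of its rules has $p$ in the head.

\begin{lemma}\label{lem:C}
The program $\cC(\cM,p)$ is transparent, and its SE-models are the pairs
$(M,M)$ and $(M-p,M)$ with $M\in\cM$.
\end{lemma}
\begin{proof}
The listed pairs clearly satisfy the program. Let $(K,L)$ satisfy
$\cC(\cM,p)|_S$. Then $L$ agrees on $S$ with some $M\in\cM$, since otherwise
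the constraint $(\leftarrow L\cap S,\naf(S\setminus L).)$ would belong to
$\cC(\cM,p)|_S$. Moreover, $(L\setminus K)\cap S\subseteq\{p\}$. So $(K,L)$
agrees on $S$ with a listed pair. Both claims follow, by taking $S=\cA$ and by
Lemma~\ref{lem:extend}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:min}]
In both parts we use the fact that a unique minimal element of a finite
partially ordered set lies below all its other elements.

For a), let $\cU=\cF_L\setminus\{p.\}$. Its SE-models are $(L,L)$, $(L-p,L)$
and $(L-p,L-p)$. By fact update, $L$ is the unique answer set of
$\cF_J\oplus\cU$. So $(L,L)$ is $<_J$-minimal among these three and $(L-p,L)$
is not. Neither is $(L-p,L-p)$, because $L-p$ would then be a second answer
set.

For b), the case $M=J$ is faithfulness, so let $M\ne J$. Choose
$p\in J\cap L$. Then $p\in M$ as well. Put $\cU=\cC(\{M,L\},p)$ and
\[
\cP=\cC(\{J,M\},p)\cup\{p\leftarrow q.\mid q\in J\setminus M\}
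\cup\{p\leftarrow\naf q.\mid q\in M\setminus J\}.
\]
There is at least one rule in the last two sets. Each of them is violated by
$(J-p,J)$ and has a body that is false in $M$. Hence
\[
\se\cP=\{(J,J),\ (M,M),\ (M-p,M)\}.
\]

To see that $\cP$ is transparent, take an SE-model $Y$ of $\cP|_S$. By
Lemma~\ref{lem:C}, $Y$ agrees on $S$ with an SE-model of $\cP$ or with
$(J-p,J)$. In the latter case $\cP|_S$ contains no rule with head $p$, so
$p\notin S$ or $S\cap(J\div M)=\emptyset$. Accordingly, $Y$ agrees on $S$ with
$(J,J)$ or with $(M-p,M)$.

By \eqref{eq:rep} and faithfulness, $\se{\cP\oplus\cU}$ consists of $(M,M)$,
$(M-p,M)$ and the $<_J$-minimal SE-models of $\cU$. By a), neither $(L-p,L)$
nor $(M-p,M)$ is minimal. If $(L,L)$ were minimal, $L$ would thus be an answer
set of $\cP\oplus\cU$. But $L$ agrees with $M$ on $J\div M$, so all rules with
head $p$ have bodies that are false in $L$. This contradicts transparent
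support. Therefore $(M,M)$ is the only minimal SE-model of $\cU$.
\end{proof}

\section{Proofs: Computational Complexity}\label{app:complexity}

We reduce from the $\Sig3$-complete problem \cite{Sto76,Wra76} of evaluating
\[
\Psi=\exists Z_1\forall Z_2\exists Z_3\,\varphi,
\]
where $\varphi$ is in conjunctive normal form (CNF) and $k=|Z_1|+|Z_2|\ge1$.
Truth assignments are identified with sets of variables. Each $z\subseteq Z_1$
will give a candidate answer set. Other models of the original program will
eliminate that candidate if they are moved to it by the update. An
error-correcting code controls these moves, whatever the operator.

For $z\subseteq Z_1$ and $x\subseteq Z_2$, let $w(z,x)<2^k$ be the number whose
binary digits are the values of the $k$ variables. Let $\rho$ range over the
first $2k$ primes. Two distinct numbers below $2^k$ are congruent modulo at
most $k-1$ of them. Construct in polynomial time a circuit that computes, for
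all $\rho$ and $0\le r<\rho$, whether $w(z,x)\equiv r\pmod\rho$. Let $G$ contain
one variable for each gate, let $e$ be a further variable, and put
$R=|Z_2|+|Z_3|+|G|+1$. Let $D$ contain $R$ new variables for each output of the
circuit, and put
\[
V=Z_2\cup Z_3\cup G\cup\{e\}\cup D.
\]
Let $\gamma$ be a CNF stating that each variable in $G$ has the value of its
gate and each variable in $D$ the value of its output. We distinguish three
kinds of assignments to $Z_1\cup V$:
\begin{itemize}
\item A \emph{candidate} is a set $z\subseteq Z_1$.
\item The \emph{source} $s(z,x)$ is the unique assignment that extends $z$ and
$x$, satisfies $\gamma$ and contains $Z_3\cup\{e\}$.
\item A \emph{witness for} $(z,x)$ is an assignment that extends $z$ and $x$
and satisfies $e\wedge\gamma\wedge\varphi$.
\end{itemize}
Let $\alpha$ be a CNF whose models are the candidates and sources, and $\beta$
a CNF whose models are the candidates and witnesses. They are obtained by
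taking the clauses $e\vee\neg v$ for $v\in V-e$, and adding $\neg e$ to each
clause of $\gamma\wedge\bigwedge Z_3$ or of $\gamma\wedge\varphi$,
respectively.

\begin{lemma}\label{lem:code}
Let $s=s(z,x)$.
\begin{enumerate}[label=\alph*)]
\item If $z'\ne z$ is a candidate, then $z\div s\subsetneq z'\div s$.
\item If $a$ is a witness for $(z,x)$, then $a\div s\subsetneq z\div s$.
\item If $a$ is a witness for $(z',x')\ne(z,x)$, then $|a\div s|>|z\div s|$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $z\div s=s\cap V$, which gives a). In b), $a\div s\subseteq Z_3$, while
$z\div s$ contains $Z_3\cup\{e\}$. In c), at most $R+(k-1)R$ elements of
$s\cap V$ belong to $a$, and at least $(k+1)R$ elements of $a\cap D$ lie
outside $s$. So $|a\div s|\ge|s\cap V|-kR+(k+1)R$.
\end{proof}

The alphabet $\cA$ consists of atoms $t,u$ and two atoms $v,\bar v$ for each
$v\in Z_1\cup V$. For an assignment $a$, put
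\[
a^\circ=\{t\}\cup\{v\mid v\in a\}\cup\{\bar v\mid v\notin a\},
\qquad a^\bullet=a^\circ\cup\{u\}.
\]
For a CNF $\psi$, let $\cQ_\psi$ contain the fact $(t.)$, the rules
\[
v\leftarrow\naf\bar v.\qquad\bar v\leftarrow\naf v.\qquad
\leftarrow v,\bar v.
\]
for each $v\in Z_1\cup V$, and for each clause of $\psi$ the constraint that
forbids its falsity. The reduction outputs
\[
\cP=\cQ_\alpha\cup\{u\leftarrow\naf e.,\ \leftarrow u,e.\},
\qquad
\cU=\cQ_\beta\cup\{\leftarrow\naf u.\}.
\]
The SE-models of $\cP$ are $(z^\bullet,z^\bullet)$ for candidates $z$ and
$(s^\circ,s^\circ)$ for sources $s$. The set $\se\cU$ is the union, over the
models $a$ of $\beta$, of the sets
\[
\Phi(a)=\{(a^\circ,a^\bullet),\ (a^\bullet,a^\bullet)\}.
\]
In the next two lemmas, $\oplus$ is as in Theorem~\ref{thm:hard}. We say that a
source $s$ \emph{reaches} $a$ if $a^\bullet$ is a model of
$\cF_{s^\circ}\oplus\cU$.

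\begin{lemma}\label{lem:unreached}
The answer sets of $\cP\oplus\cU$ are the sets $z^\bullet$ for those candidates
$z$ that no source reaches.
\end{lemma}
\begin{proof}
By \eqref{eq:rep} and faithfulness, $\se{\cP\oplus\cU}$ consists of the pairs
$(z^\bullet,z^\bullet)$ for all candidates $z$ and the SE-models of
$\cF_{s^\circ}\oplus\cU$ for all sources $s$.

By Lemma~\ref{lem:C}, $\cU$ is strongly equivalent to the transparent program
$\cC(\{a^\bullet\mid a\models\beta\},u)$. Neither this program nor
$\cF_{s^\circ}$ has a rule with $u\in H^+$, yet $u$ belongs to all models of
$\cU$. By transparent support and (P4), $\cF_{s^\circ}\oplus\cU$ has no answer
set. Its set of SE-models therefore includes all of $\Phi(a)$ if $s$ reaches
$a$. Otherwise, being well-defined, it is disjoint from $\Phi(a)$. The claim
follows.
\end{proof}

\begin{lemma}\label{lem:reach}
The source $s=s(z,x)$ reaches a candidate $z'$ if and only if $z'=z$ and
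$(z,x)$ has no witness.
\end{lemma}
\begin{proof}
Put $J=s^\circ$. For every assignment $a$ we have $t\in J\cap a^\bullet$ and
$a^\bullet\div J=\{u\}\cup\{v,\bar v\mid v\in a\div s\}$. So
Proposition~\ref{prop:min}b) gives, for all assignments $a,b$,
\begin{equation}\label{eq:dual}
a\div s\subsetneq b\div s\quad\text{implies}\quad
(a^\bullet,a^\bullet)<_J(b^\bullet,b^\bullet).
\end{equation}
With parts a) and b) of Lemma~\ref{lem:code}, this proves the implication from
left to right.

For the converse, write $a\prec b$ if every member of $\Phi(b)$ lies
$<_J$-above some member of $\Phi(a)$. This relation on assignments is
transitive. We claim that
\begin{equation}\label{eq:fibre}
a\prec b\quad\text{whenever}\quad
Y<_J(b^\bullet,b^\bullet)\text{ for some }Y\in\Phi(a).
\end{equation}
Indeed, the minimal elements of $\Phi(a)\cup\Phi(b)$ are the SE-models of
$\cF_J\oplus\cC(\{a^\bullet,b^\bullet\},u)$. They form a well-defined set that
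omits $(b^\bullet,b^\bullet)$, and hence omits both members of $\Phi(b)$. Each
of these therefore lies above a minimal element, which is in $\Phi(a)$.

Suppose that $(z,x)$ has no witness but $s$ does not reach $z$. By
\eqref{eq:fibre}, $a\prec z$ for some model $a$ of $\beta$. Parts a) and c) of
Lemma~\ref{lem:code} give $|a\div s|\ge|z\div s|$. Choose an assignment $b$,
not necessarily a model of $\beta$, with
\[
b\div s\subseteq a\div s\qquad\text{and}\qquad|b\div s|=|z\div s|.
\]
By \eqref{eq:dual} and \eqref{eq:fibre}, either $b=a$ or $b\prec a$, so
$b\prec z$. Let $\cV=\cC(\{b^\bullet,z^\bullet\},u)$. Then $z^\bullet$ is not a
model of $\cF_J\oplus\cV$, and by (P1) and (P3), $b^\bullet$ is one.

Each of $b^\bullet$ and $z^\bullet$ omits exactly $|z\div s|$ atoms of $J$ and
contains exactly $|z\div s|+1$ atoms outside $J$. We can therefore pair the
atoms of $b^\bullet\setminus z^\bullet$ with those of
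$z^\bullet\setminus b^\bullet$ so that each pair lies inside $J$ or outside
$J$. Let $\sigma$ swap the atoms in each pair. It fixes $u$, maps $J$ onto
itself and exchanges $b^\bullet$ with $z^\bullet$. So $\sigma(\cF_J)=\cF_J$ and
$\sigma(\cV)=\cV$. By symmetry, $z^\bullet=\sigma(b^\bullet)$ is a model of
$\cF_J\oplus\cV$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The programs $\cP$ and $\cU$ have the required form and are computable from
$\Psi$ in polynomial time. By Lemmas~\ref{lem:unreached} and \ref{lem:reach},
$\cP\oplus\cU$ has an answer set if and only if there is a $z$ such that
$(z,x)$ has a witness for every $x$. This is the truth of $\Psi$.

The definition of $\W$ is invariant under permutations of atoms, so by
Theorem~\ref{thm:support} the lower bound applies to $\oplus_\W$. For the upper
bound, membership of $Y$ in $\se{\cP\oplus_\W\cU}$ is in $\Sig2$: guess
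$X\in\se\cP$, and check with an NP oracle that $Y$ is $\le_X$-minimal in
$\se\cU$. To find an answer set, guess $L$ and ask a $\Sig2$ oracle whether
$(L,L)$ is an SE-model of the result, and whether some $(K,L)$ with
$K\subsetneq L$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Transparent support and symmetry.} Let $\cP\oplus\cU$ be $\cP$ if
$\cP\models\cU$, and $\cU$ otherwise. This operator is characterised by the
faithful assignment in which $X<_XY$ for all $Y\ne X$ and no other distinct
elements are comparable. Here $\mu_X(\cM)$ is $\{X,X^*\}$ if $X\in\cM$ and
$\cM$ otherwise, so the assignment is organised. The operator is symmetric, and
it respects support because it returns one of its arguments. One NP query
determines which, so the problem is in $\Sig2$.

\emph{A construction for the other two cases.} Let $\sqsubset$ be either family
from Appendix~\ref{app:support}, with reflexive closure $\sqsubseteq$. For
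$X=(I,J)$, call $(K,L)$ \emph{$X$-inertial} if $K\cap J$ is $I\cap L$ or
$J\cap L$. Define $(M,M)<_X(K,L)$ to hold if
\begin{enumerate}[label=(\roman*)]
\item $M\sqsubset_JL$, or
\item $K\ne L$, and either $L\not\sqsubseteq_JM$ or $(K,L)$ is not
$X$-inertial.
\end{enumerate}
No other pairs are related. The relation is irreflexive. For transitivity, let
$(M',M')<_X(M,M)<_X(K,L)$. Then $M'\sqsubset_JM$, so whichever of (i) and (ii)
holds for $M$ also holds for $M'$. Let $\le_X$ be the reflexive closure. Then
$\min(\se\cU,\le_X)$ consists of
\begin{itemize}
\item the pairs $(L,L)$ where $L$ is a $\sqsubset_J$-minimal model of $\cU$,
and
\item the $X$-inertial pairs $(K,L)\in\se\cU$ where $L$ is the
$\sqsubset_J$-least model of $\cU$, if there is one.
\end{itemize}
This set is well-defined, so the assignment characterises an operator $\oplus$.
It contains $\min(\se\cU,\le_{X^*})$, because $X^*$-inertial pairs are
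$X$-inertial. Thus $\mu_X(\cM)=\min(\cM,\le_X)$ for well-defined $\cM$, and the
assignment is organised. It is semi-faithful because $J$ is
$\sqsubset_J$-least and the only $X$-inertial pairs with second component $J$
are $X$ and $X^*$. By Theorem~\ref{thm:rep}, $\oplus$ is a KM operator.

If $\cU$ is a consistent set of facts, then its least model is $L=J^\cU$. Every
$X$-inertial $(K,L)\in\se\cU$ has $K\supseteq(I\cap L)\cup\cU^+=I^\cU$, which
gives (F1). If $\cU^+\cap J\subseteq I$, then $I^\cU\cap J=I\cap L$, which
gives (F2). So $\oplus$ respects fact update.

With the inclusion order, $\oplus$ is symmetric. With the lexicographic order,
minimal models are least, so (S1) and (S2) hold and $\oplus$ respects
transparent support by Lemma~\ref{lem:support}.

\emph{Membership in $\Sig2$.} Guess models $J$ of $\cP$ and $L$ of $\cU$, and
verify with an NP query that $L$ is $\sqsubset_J$-minimal. Let $M$ range over
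the models of $\cU$ other than $L$. For the inclusion order, let $E$ be the
union of the sets $M\div L$. For the lexicographic order, let $E$ be the set of
their first atoms. In both cases $E$ can be computed with $|\cA|$ NP queries,
and $L$ is the $\sqsubset_{J'}$-least model of $\cU$ exactly when $J'$ agrees
with $L$ on $E$. A final NP query asks whether there are $X=(I,J')\in\se\cP$,
with $J'$ agreeing with $L$ on $E$, and an $X$-inertial $(K,L)\in\se\cU$ with
$K\ne L$. The interpretation $L$ is an answer set of $\cP\oplus\cU$ exactly
when the reply is negative.
\end{proof}

\end{document}
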